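# Imitating Capability Gates: Blind Horizons and the Limits of Hiding Without Prerequisites

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of prerequisites can conceal the least-cost route to a scientific answer from a planner with bounded lookahead. Nuisance parameters can conceal a route as well, even when every experiment is available from the start. We ask how closely the second mechanism can imitate the first. Call an instance *$d$-blind* if no plan of $d$ actions carries information about the query. We prove that every policy resolving such an instance satisfies
$$d=O\big(B+\sqrt{\kappa\,T\,I}\big).$$
Here $B$ and $T$ are its expected numbers of builds and probes, $I$ is the information it acquires about the whole hidden system, and $\kappa$ is at most the number of outcomes of a probe (Theorem 1). The bound allows arbitrary capability graphs, noise, and adaptivity, and it is tight for binary outcomes (Theorem 2). With binary outcomes and no gates, hiding $d$ steps of a $T$-step route therefore requires entropy $\Theta(1+d^2/T)$, whereas one bit suffices with gates. The key result is a lemma showing that a probe moves the square root of the posterior through the spaces of short-plan likelihoods by at most a multiple of the square root of its information gain. Large outcome sets evade the entropy bound (Proposition 1). They do not evade the square root: an ungated instance with $n$ hypotheses has $d\le\sqrt T\,(\log n)^{O(1)}$ for all finite outcome sets (Theorem 3).

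## 1 Introduction

Hassoon and Dredze (2026) study discovery problems in which some actions build capabilities and others take measurements. Their lower bound rests on a simple observation. If a decisive probe sits behind a long chain of builds, a planner with a short horizon cannot tell the first build from a wasted action. They conclude that reachability is a source of difficulty separate from the curvature of the value of information.

Curvature can produce the same symptom. Let the query be the parity of $d+1$ hidden fair bits, each of which can be read directly. No $d$ readings reveal anything about the query, and $d+1$ readings determine it. A planner that looks only at information about the query sees this instance much as it sees a chain of $d$ builds. The parity instance, however, needs $2^{d+1}$ hypotheses, whereas the chain needs two.

Is this expense necessary? Noise suggests that it might not be. One coin of unknown bias can be uninformative about a query for $d$ tosses with only $d+2$ hypotheses, because two priors on its bias can share $d$ moments. The question is whether such an inexpensive mechanism can also release the answer soon after step $d$, as a gate does. We determine the trade-off.

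**Contributions.**

1. **A bound on the blind horizon (§4.1–4.2).** The horizon over which a query can remain invisible is at most a constant times $B+\sqrt{\kappa TI}$. The contributions of construction and measurement add, even when different outcomes lead to different builds.
2. **A matching instance family (§4.3).** An encoded nuisance vector, read through an instrument of unknown gain, attains the bound. For binary probes, this determines both the least entropy and the least logarithm of the number of hypotheses needed to imitate a gate, up to constant factors.
3. **An analysis of rich outcomes (§4.4).** One probe with many outcomes can imitate a gate almost perfectly with entropy $O(\log d)$. Any such imitation still needs $\exp(d^{\Omega(1)})$ hypotheses.

**Scope of the claims.** The results concern exact absence of information, which is the property behind capability indistinguishability. They bound the horizon at which information first appears. They do not assert that the first information is large or easy to compute.

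## 2 Problem setting

A hidden system $\theta$ is drawn from a prior $\pi$ with full support on a set $\Theta$ of $n$ hypotheses. The query $q(\theta)\in\{0,1\}$ is a priori uniform. We write $s=2q-1$ and measure entropy $H$ and information in nats.

There are finitely many actions. Each is repeatable and is available once its required capabilities are held. Capabilities are permanent, and none is held initially. Actions are of two kinds:

- **Builds** grant capabilities and reveal nothing about $\theta$.
- **Probes** grant nothing. Probe $e$ returns an outcome with density $p_\theta(o\mid e)$, independently of the past given $\theta$. Outcomes lie in a finite set, or in a Euclidean space with continuous densities.

An instance is *ungated* if it has no builds and no requirements. The *richness* of its probes is
$$\kappa=\max_e\int\max_\theta p_\theta(o\mid e)\,do .$$
For finite outcome sets, $\kappa$ is at most the largest number of outcomes. For unit-variance Gaussian readings whose means lie in an interval of length $\Delta$, it is at most $1+\Delta/\sqrt{2\pi}$.

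**Goal.** Fix $\varepsilon\in(0,1/2)$. The goal set $G$ consists of the beliefs that give some value of $q$ probability at least $1-\varepsilon$. A policy, possibly randomized, *resolves* the query if it stops in $G$ after a finite expected number of actions. We write $B$ and $T$ for its expected numbers of builds and probes. We write $I$ for the mutual information between $\theta$ and its final record, so that $I\le H(\theta)\le\ln n$.

**Definition 1 (blindness).** An instance is *$d$-blind* if the outcomes of every feasible sequence of at most $d$ actions are jointly independent of $q$.

Adaptive plans of depth $d$ are then uninformative too, since the probability of a record is its likelihood times a factor that does not depend on $\theta$. To apply the definition to one route within a larger problem, delete the other actions. With its weak direct probe deleted, the instance of Hassoon and Dredze is $(d+1)$-blind and has $n=2$, $B=d+1$, and $T=1$.

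## 3 Three ways to hide a route

The table compares three mechanisms for making an instance $d$-blind. Constants depend on $\varepsilon$ and $\delta$.

| Mechanism | Expected route length | Least entropy $H(\theta)$ | Least $\ln n$ |
|---|---|---|---|
| Gates | $d+1$ | $\ln2$ | $\ln2$ |
| No gates, binary outcomes | at most $T$, for $T\ge Cd$ | $\Theta(1+d^2/T)$ | $\Theta(\ln(d+1)+d^2/T)$ |
| No gates, any finite outcome set | at most $(1+\delta)d$ | $O(\log d)$ | $d^{\Omega(1)}$ |

The second row interpolates between the examples of §1. When $T$ is proportional to $d$, parity is optimal up to a constant factor in entropy. When $T$ is proportional to $d^2$, constant entropy suffices. The third row shows that entropy and the number of hypotheses behave differently once an experiment can return a large object.

## 4 The blind-horizon bound

### 4.1 The likelihood spaces

For a capability set $\Gamma$, let $V_j(\Gamma)\subseteq L^2(\pi)$ be the span of the likelihood functions
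$$\theta\mapsto\prod_t p_\theta(o_t\mid e_t)$$
over all sequences of at most $j$ actions feasible from $\Gamma$ and all outcomes. Builds contribute the factor $1$, and $V_0(\Gamma)$ consists of the constants. Write $V_j=V_j(\emptyset)$. Concatenating sequences shows that $V_jV_k\subseteq V_{j+k}$. The instance is $d$-blind exactly when
$$\mathbb E_\pi[s\,v]=0\qquad\text{for all }v\in V_d. \tag{1}$$

Set $m=\lfloor d/2\rfloor+1$, and let $P_j^\Gamma$ be the orthogonal projection onto $V_j(\Gamma)$. A belief $\mu$ defines the unit vector $\psi=\sqrt{\mu/\pi}$. We use the potential
$$\Phi(\mu,\Gamma)=\langle\psi,D_\Gamma\psi\rangle,\qquad D_\Gamma=\sum_{j=0}^{m-1}\big(1-P_j^\Gamma\big).$$
Informally, $\Phi$ is the average plan length needed to express $\psi$, capped at $m$. It vanishes at the prior.

### 4.2 The lemma and the theorem

**Lemma 1 (square-root progress).** *Suppose that an available probe has expected information gain $i$ about $\theta$ at the current belief. Executing it increases $\Phi$ by at most $\tfrac32\sqrt{\kappa i}$ in expectation.*

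A probe multiplies the posterior by a likelihood, which advances the spaces $V_j(\Gamma)$ by one step. It multiplies $\psi$ by the square root of that likelihood, which need not lie in a space of small index. The proof in Appendix A overcomes this by introducing a second chain of subspaces, halfway between consecutive members of the first. It requires no lower bound on outcome probabilities.

**Theorem 1 (blind-horizon bound).** *Let $a_\varepsilon=1-2\sqrt{\varepsilon(1-\varepsilon)}$. On a $d$-blind instance, every policy that resolves the query satisfies*
$$a_\varepsilon(d+1)\;\le\;4B+6\,\mathbb E\sum_{\text{probes }t}\sqrt{\kappa\,i_t}\;\le\;4B+6\sqrt{\kappa\,T\,I},$$
*where $i_t$ is the expected information gain about $\theta$ of the probe at step $t$, given the preceding record.*

*Proof sketch (full proof in Appendix A).* By (1), the square of any function in $V_{\lfloor d/2\rfloor}$ gives equal mass to the two answers. A confident belief is therefore far from that space, and its potential is at least $a_\varepsilon(d+1)/4$, less one for each build. Builds never increase the potential, and Lemma 1 limits the increase due to probes. ∎

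Two consequences concern planning. First, any lookahead of at least $(4B+6\sqrt{\kappa TH(\theta)})/a_\varepsilon$ steps contains a plan with positive information about $q$. Second, if $B\le a_\varepsilon(d+1)/8$, then
$$\frac IT\ge\frac{a_\varepsilon^2}{144\,\kappa}\Big(\frac{d+1}{T}\Big)^2 .$$
For bounded $\kappa$, an ungated route that is invisible for a constant fraction of its length must thus reveal a constant amount of information about the system per step, on average. A gated route can reveal nothing until its last step.

### 4.3 The bound is attained

**Theorem 2 (optimal imitation).** *For all integers $1\le k\le d$, there is an ungated $d$-blind instance with binary outcomes such that*
$$H(\theta)=O(k),\qquad n\le d\,2^{O(k)},$$
*and some policy resolves it with $T=O_\varepsilon(d^2/k)$. Placing its probes behind a chain of $b$ builds makes it $(b+d)$-blind, with $B=b$ and the same $T$.*

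*Proof sketch (full proof in Appendix A).* The system consists of a codeword $x\in\{\pm1\}^{\Theta(k)}$ and a gain $z$. Probe $i$ returns a sign with mean $zx_i$. The code hides the query from all moments of order below $24k$. Rare values of the gain cancel the remaining moments through order $d$. Except with exponentially small probability, the gain is $k/d$, and $O(d^2/k)$ probes then decode $x$. ∎

Since $d$ has order $\sqrt{Tk}$ at these bounds, both terms of Theorem 1 are attained simultaneously.

**Corollary 1 (the price of removing gates).** *There is a constant $C_\varepsilon$ such that the following holds for $d\ge1$ and $T\ge C_\varepsilon d$. Among ungated $d$-blind instances with binary outcomes that can be resolved with at most $T$ expected probes,*
$$\min H(\theta)=\Theta_\varepsilon\big(1+d^2/T\big),\qquad \min\ln n=\Theta_\varepsilon\big(\ln(d+1)+d^2/T\big).$$

**Relation to myopic failure.** Add to the ungated instance a direct probe that returns $q$ with probability $(1+\gamma)/2$. A $d$-step plan beginning with any other probe is no more informative about $q$ than $d-1$ direct probes. A planner that repeatedly maximizes $d$-step information gain therefore uses only the direct probe. Its cost diverges as $\gamma\to0$, while the hidden route keeps its cost. The failure identified by Hassoon and Dredze thus occurs without gates, and Corollary 1 gives the entropy needed to conceal the route.

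### 4.4 Rich outcomes do not remove the square root

The factor $\kappa$ cannot be deleted from Theorem 1.

**Proposition 1 (low-entropy imitation).** *Fix an integer $r\ge1$. For all large $d$, there is an ungated $d$-blind instance with one probe, finitely many outcomes, and $H(\theta)=O(r\log d)$ that can be resolved with $T\le(1+1/r+o(1))d$.*

This construction contains many hypotheses of negligible total probability. The next result shows that a large hypothesis set is unavoidable.

**Theorem 3 (arbitrary outcome sets).** *If an ungated $d$-blind instance with $n$ hypotheses and finite outcome sets can be resolved with $T$ expected probes, then*
$$d=O_\varepsilon\big(\sqrt T\,(\ln n)^{15}\big).$$
*The constant does not depend on the prior, the number of probes, or the number of outcomes.*

*Proof sketch (full proof in Appendix A).* Any two hypotheses that the policy distinguishes are separated by a bounded element of $V_r$ with $r=O_\varepsilon(\sqrt{T\log n})$. On a set of only $n$ points, such tests can be combined at polylogarithmic cost. The combination correlates with $s$, so by (1) it lies outside $V_d$. ∎

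In particular, an ungated instance with $T=O(d)$ needs $\exp(\Omega(d^{1/30}))$ hypotheses, whatever its probes return.

## 5 Related work

**Capability gating and the value of information.** The model and the proposed distinction between reachability and curvature are due to Hassoon and Dredze (2026). They support the distinction by explaining why existing guarantees for information gathering (Krause and Guestrin, 2005; Golovin and Krause, 2011) do not cover gates. Theorems 1 and 3 give a constraint that ungated instances obey and gated instances violate.

**Square-root simulations of decision trees.** The closest earlier bound is due to Lin and Lin (2016), with extensions by Beigi and Taghavi (2020). A depth-$T$ decision tree whose answers can be guessed with at most $g$ mistakes yields a quantum algorithm with $O(\sqrt{Tg})$ queries. The polynomial method (Beals et al., 2001) turns this into a bound on blindness. For noiseless probes, the information in the record equals its entropy, which controls the number of mistakes; Agarwal, Ben-David, and Blais (2026) study this information measure. For nearly fair coins, however, $g$ and the entropy of the record both have order $T$, even when $I$ is constant. Theorem 1 replaces $g$ by $I$ in this noisy setting and accounts for builds. Belovs (2019) obtains a square-root quantum speedup for distinguishing two given distributions.

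**Moments and bounded indistinguishability.** Condition (1) is a form of bounded indistinguishability, whose duality with approximate degree was developed by Bogdanov et al. (2016). Bogdanov et al. (2022) ask how simple such sources can be, measuring simplicity by the complexity of the sampler. Chen and Moitra (2019) show that moments of order $2\log n$ determine a mixture of $n$ subcubes, whereas general mixtures of $n$ product distributions can require order proportional to $n$. Our bounds add a third parameter, the number of observations after which the two mixtures become easy to distinguish.

**Borrowed techniques.** The potential follows the pattern of quantum adversary arguments (Ambainis, 2002; Høyer, Lee, and Špalek, 2007). Nested polynomial spaces appear in that setting in Magnin and Roland (2013). The final Cauchy–Schwarz step is familiar from Russo and Van Roy (2016). The constructions use secret sharing from codes (Chen et al., 2007), finite-difference weights in the style of Špalek (2008), and a small correction that makes approximate orthogonality exact, as in Razborov and Sherstov (2010). Theorem 3 adapts the probabilistic polynomial for OR (Aspnes et al., 1994) to real inputs. It also uses a threshold-quantization argument of the kind in Bhatt et al. (2021) and Pensia, Jog, and Loh (2024).

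## 6 Discussion: scope and limitations

**Visibility and efficiency.** A planner whose horizon exceeds our bound sees some informative plan. That plan may carry very little information, so the bound does not imply an approximation ratio.

**Exact blindness.** Unstructured problems will rarely satisfy (1) exactly. The instances here are designed to be extremal, and they say nothing about how often comparable concealment occurs in practice.

**Open directions.** We do not know the correct logarithmic factor in Theorem 3. Theorem 2 shows that its exponent cannot be below $1/2$. We also do not know whether the dependence on $\kappa$ in Theorem 1 must be a square root.

## Appendix A. Full proofs

### A.1 The upper bound

**Proof of Lemma 1.** Write $D=D_\Gamma$ and use the orthonormal basis $\mathbf 1_a/\sqrt{\pi(a)}$, $a\in\Theta$. Multiplication operators are diagonal in this basis, and $\psi_a=\sqrt{\mu(a)}$.

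For an outcome $o$, let $x_a=\sqrt{p_a(o\mid e)}$, $X=\operatorname{diag}(x_a)$, and $Q(o)=\sum_a\mu(a)x_a^2$. The outcome has predictive density $Q(o)$ and changes $\psi$ to $X\psi/\sqrt{Q(o)}$. Since $\int x_a^2\,do=1$, the expected change in potential is
$$\Lambda=\int\langle X\psi,DX\psi\rangle\,do-\langle\psi,D\psi\rangle=-\frac12\int\sum_{a,b}\psi_a\psi_bD_{ab}(x_a-x_b)^2\,do. \tag{2}$$

*Factoring the commutator.* Fix $o$. For $j<m$, put $U_j=V_j(\Gamma)$ and $W_j=XU_j$. Let $U_m=W_m=L^2(\pi)$ and $U_{-1}=W_{-1}=\{0\}$. Then $XU_j\subseteq W_j$ for all $j\le m$. Because the probe is available, $XW_j=X^2U_j\subseteq U_{j+1}$ for $j<m$.

Let $E_j$ project onto $U_j\ominus U_{j-1}$ and $F_j$ onto $W_j\ominus W_{j-1}$. Thus $D=\sum_{j=0}^m jE_j$. The first inclusion gives $F_kXE_j=0$ for $k>j$. The second gives $E_jXF_k=0$ for $j>k+1$. As $X$ is symmetric, $F_kXE_j$ vanishes unless $k\in\{j-1,j\}$.

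Set $D'=\sum_k(k+\frac12)F_k$ and $C=D'X-XD$. Then
$$C=\sum_{j,k}\big(k+\tfrac12-j\big)F_kXE_j=\frac12\Big(\sum_k(-1)^kF_k\Big)X\Big(\sum_j(-1)^jE_j\Big).$$
The two factors in parentheses are orthogonal matrices, so $\|C\|=\frac12\max_ax_a$.

Moreover, $XC-C^{\mathsf T}X=DX^2-X^2D$. Entrywise, this reads
$$D_{ab}(x_b^2-x_a^2)=x_aC_{ab}-x_bC_{ba}.$$
Define $\rho(x,y)=x(x-y)/(x+y)$, with $\rho(0,0)=0$. Multiplying by $(x_a-x_b)/(x_a+x_b)$ gives
$$-D_{ab}(x_a-x_b)^2=\rho(x_a,x_b)C_{ab}+\rho(x_b,x_a)C_{ba},$$
which also holds when $x_a=x_b=0$. Hence (2) becomes
$$\Lambda=\int\sum_{a,b}\psi_a\psi_bC_{ab}\,\rho(x_a,x_b)\,do. \tag{3}$$

*Centering the kernel.* For $x\ge0$, define $h_x\in L^2(0,\infty)$ by $h_x(t)=\sqrt2\,xe^{-tx}$. Then $\langle h_x,h_y\rangle=2xy/(x+y)$, read as zero when $x=y=0$. Consequently $\rho(x,y)=\langle h_x,h_x-h_y\rangle$.

Put $z=\sqrt{Q(o)}$ and $g_x=h_x-h_z$. Expanding inner products gives
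$$\rho(x,y)=\rho(x,z)+\rho(z,y)-\langle g_x,g_y\rangle. \tag{4}$$
We have $|\rho(x,z)|\le|x-z|$ and $|\rho(z,y)|\le|y-z|$. Also $\|g_x\|^2=(x-z)^2/(x+z)\le|x-z|$.

Let $\delta(o)^2=\sum_a\psi_a^2(x_a-z)^2$. Each of the first two terms in (4) contributes at most $\|C\|\,\delta(o)$ to the sum in (3). For the third, apply the operator norm bound at each $t$ and integrate:
$$\Big|\sum_{a,b}\psi_a\psi_bC_{ab}\langle g_{x_a},g_{x_b}\rangle\Big|\le\|C\|\sum_a\psi_a^2\|g_{x_a}\|^2\le\|C\|\,\delta(o).$$

*Summing over outcomes.* By Cauchy–Schwarz,
$$\Lambda\le\frac32\int\max_ax_a\;\delta(o)\,do\le\frac32\sqrt\kappa\,\Big(\int\delta(o)^2\,do\Big)^{1/2}.$$
The inequality $\int(\sqrt p-\sqrt Q)^2\le\mathrm{KL}(p\|Q)$ gives $\int\delta^2\le\sum_a\mu(a)\,\mathrm{KL}(p_a\|Q)=i$. ∎

**Proof of Theorem 1.** *Builds.* If a build changes $\Gamma$ to $\Gamma'$, then
$$V_j(\Gamma)\subseteq V_j(\Gamma')\subseteq V_{j+1}(\Gamma).$$
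Summing the corresponding inequalities between projections yields $D_\Gamma-1\preceq D_{\Gamma'}\preceq D_\Gamma$. A build therefore does not increase $\Phi$. After $b$ builds, the current operator is at least $D_\emptyset-b$.

*The terminal state.* Let $j<m$ and $v\in V_j$. Then $v^2\in V_d$, so (1) gives
$$\|v\mathbf 1_{q=0}\|=\|v\mathbf 1_{q=1}\|=\|v\|/\sqrt2 .$$
If the terminal belief gives the less likely answer probability $\alpha\le\varepsilon$, then $|\langle\psi,v\rangle|\le(\sqrt\alpha+\sqrt{1-\alpha})\|v\|/\sqrt2$. It follows that
$$\|P_j^\emptyset\psi\|^2\le\tfrac12+\sqrt{\varepsilon(1-\varepsilon)}=1-a_\varepsilon/2 .$$
Since $m\ge(d+1)/2$, the expected terminal potential is at least $a_\varepsilon(d+1)/4-B$.

*Total progress.* Initially $\Phi=0$, and always $0\le\Phi\le m$. Sum Lemma 1 up to a fixed time and pass to the limit by bounded convergence. The expected terminal potential is at most $\frac32\mathbb E\sum_t\sqrt{\kappa i_t}$, which proves the first inequality. The expected decreases in posterior entropy telescope to $\mathbb E\sum_t i_t=I$. Cauchy–Schwarz proves the second. ∎

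### A.2 The constructions

We use three elementary facts. Suppose that we draw independent observations with law $P_\theta$ and stop at the first time $\tau$ at which the belief enters $G$. Let $\mathrm{err}(t)$ be the Bayes error for $q$ after $t$ observations without stopping. Outside $G$, the posterior error exceeds $\varepsilon$, so
$$\mathbb E\tau\le\sum_{t\ge0}\min\{1,\mathrm{err}(t)/\varepsilon\}. \tag{5}$$
Write $\mathrm{BC}(P,P')=\sum_o\sqrt{P(o)P'(o)}$, and recall that $\mathrm{BC}\le1-\mathrm{TV}^2/2$. Applying $\min(u,v)\le\sqrt{uv}$ and subadditivity of the square root gives
$$\mathrm{err}(t)\le\sum_{q(\theta)=0,\ q(\theta')=1}\sqrt{\pi(\theta)\pi(\theta')}\;\mathrm{BC}(P_\theta,P_{\theta'})^t. \tag{6}$$
Finally, for $A\ge1$ and $u>0$, comparison with an integral gives
$$\sum_{t\ge0}\min\{1,Ae^{-t/u}\}\le1+u(1+\ln A). \tag{7}$$

**Proof of Theorem 2.** Put $K=24k$ and $\ell=50K$.

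*The code.* Greedily choose $\mathcal C\subseteq\{\pm1\}^\ell$ with all pairwise Hamming distances in $[\ell/4,3\ell/4]$. By Hoeffding's inequality, each chosen word excludes at most a fraction $2e^{-\ell/8}$ of the cube. Thus we obtain $|\mathcal C|\ge e^{\ell/8}/2>(50e)^K$. There are at most $(e\ell/K)^K=(50e)^K$ multilinear monomials of degree below $K$. Hence some nonzero $\chi:\mathcal C\to\mathbb R$ is orthogonal to all of them.

*The gain.* Let $Z=\{k\}\cup\{j\in\mathbb Z:6k<|j|\le d\}$. Define
$$R(j)=\prod_{|i|\le6k,\ i\ne k}(j-i),\qquad u_j=(-1)^j\binom{2d}{d+j}R(j)\,j^{-K}\quad(j\in Z).$$
For $K\le r\le d$,
$$\sum_{j\in Z}u_jj^r=\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}R(j)\,j^{r-K}=0, \tag{8}$$
because the middle expression is, up to sign, a finite difference of order $2d$ of a polynomial of smaller degree.

We have $|R(k)|=(7k)!\,(5k)!\ge((6k)!)^2\ge(6k/e)^{12k}$. For $|j|>6k$, we have $|R(j)|\le(2|j|)^{12k}$, and the binomial coefficient is smaller than at $k$. Therefore $|u_j/u_k|\le(k/|j|)^{12k}$. If $\nu_j=|u_j|/\sum_i|u_i|$, then
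$$S:=\sum_{j\ne k}\sqrt{\nu_j}\le2\int_{6k}^\infty(k/t)^{6k}\,dt\le3\cdot6^{-6k}.$$

*The instance.* The hypotheses are the pairs $(x,j)\in\mathcal C\times Z$ with $\chi(x)\ne0$. The prior is proportional to $|\chi(x)u_j|$, and $s$ is the sign of $\chi(x)u_j$. Probe $i\in\{1,\dots,\ell\}$ returns $\pm1$ with mean $jx_i/d$.

Clearly $n\le2^\ell(2d+1)$. Also $(\sum\sqrt\pi)^2\le2^\ell(1+S)^2\le2^{\ell+1}$. Jensen's inequality gives $H(\theta)\le2\ln\sum\sqrt\pi=O(k)$.

*Blindness.* The likelihood of at most $d$ probes is a linear combination of terms $j^rM(x)$, where $r\le d$ and $M$ is a multilinear monomial of degree at most $r$. The sum of such a term against $\chi(x)u_j$ vanishes by the choice of $\chi$ if $r<K$, and by (8) otherwise. This proves (1). The case $r=0$ shows that $q$ is uniform.

*Resolution.* Choose each probe uniformly at random. For distinct hypotheses, put
$$\Delta^2=\frac1{\ell d^2}\sum_i(jx_i-j'x_i')^2 .$$
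One observation, including the choice of probe, has $\mathrm{BC}\le1-\Delta^2/8$. There are three cases:

- If $x\ne x'$, the code gives $d^2\Delta^2\ge\frac14(j-j')^2+\frac14(j+j')^2\ge k^2$.
- If $x=x'$ and one of $j,j'$ equals $k$, then again $d^2\Delta^2\ge k^2$.
- In the remaining case, $x=x'$, neither gain index equals $k$, and $d^2\Delta^2\ge1$.

By (6),
$$\mathrm{err}(t)\le2^{\ell+1}e^{-tk^2/(8d^2)}+S^2e^{-t/(8d^2)}.$$
Equations (5) and (7) now give
$$T\le1+\frac{8d^2}{k^2}\Big(1+\ln\frac{2^{\ell+1}}\varepsilon\Big)+\frac{S^2(1+8d^2)}\varepsilon=O_\varepsilon(d^2/k).$$
With a chain of $b$ builds in front, every feasible sequence of at most $b+d$ actions contains at most $d$ probes. This proves the last assertion. ∎

**Proof of Corollary 1.** Uniformity of $q$ and Theorem 1 give
$$\ln n\ge H(\theta)\ge\max\{\ln2,\ a_\varepsilon^2d^2/(72T)\}.$$
In an ungated instance, $V_j=V_{j+1}$ implies that all later spaces equal $V_j$. If this happened for some $j\le d$, no sequence would be informative about $q$. Thus $V_0\subsetneq\dots\subsetneq V_{d+1}$, and
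$$n\ge d+2. \tag{9}$$
This argument applies to every outcome set. For the upper bounds, let $C_\varepsilon$ be the constant in the probe bound of Theorem 2 and take $k=\lceil C_\varepsilon d^2/T\rceil\le d$. ∎

**Proof of Proposition 1.** Put $N=d^{10(r+1)}$, $\sigma=d^{-10r}$, and $\lambda=1-\sigma^{1/d}$. For $S\subseteq[N]$, let $P_S$ be the law of a random subset of $[N]$ that omits $S$ and contains each other element independently with probability $\lambda$.

*Weights.* For $0\le j\le d$, let $w_j$ be proportional to $1/\prod_{0\le i\le d,\,i\ne j}(j^4-i^4)$, with $\sum_j|w_j|=1$. These divided-difference weights satisfy $\sum_jw_jf(j^4)=0$ for every polynomial $f$ of degree below $d$. For $j\ge1$,
$$\frac{|w_j|}{|w_0|}=\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}\cdot\frac{i^2}{i^2+j^2}\le\frac{2\,d!^2}{(d-j)!\,(d+j)!}\,2^{1-j}\le2^{2-j}.$$
Let $w$ be the signed measure that spreads the weight $w_j$ uniformly over the laws $P_S$ with $|S|=j^4$.

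*Approximate blindness.* The likelihood ratio of $P_S^{\otimes d}$ to $P_\emptyset^{\otimes d}$ is $\prod_{i\in S}(1+\xi_i)$, where
$$\xi_i=\sigma^{-1}\mathbf 1\{i\text{ never appears}\}-1 .$$
Under $P_\emptyset^{\otimes d}$, these variables are independent and centered, with variance at most $1/\sigma$. The signed measure $\nu=\int P^{\otimes d}\,dw(P)$ therefore has density
$$\sum_{A\subseteq[N]}\frac{c_{|A|}}{\binom N{|A|}}\prod_{i\in A}\xi_i,\qquad c_a=\sum_jw_j\binom{j^4}a .$$
Here $c_a=0$ for $a<d$, and $|c_a|\le\binom{d^4}a$. Orthogonality of the products gives
$$\|\nu\|_1^2\le\sum_{a\ge d}\frac{c_a^2\,\sigma^{-a}}{\binom Na}\le\sum_{a\ge d}\Big(\frac{d^8}{N\sigma}\Big)^a\le2d^{-2d}.$$

*Exact blindness.* By polarization, the symmetrization of the point mass at $(o_1,\dots,o_d)$ equals
$$\frac1{d!}\sum_{\emptyset\ne A\subseteq[d]}(-1)^{d-|A|}|A|^d\,U_A^{\otimes d},$$
where $U_A$ is the empirical law of $(o_i)_{i\in A}$. The absolute coefficients sum to at most $(2e)^d$. Since $\nu$ is symmetric, $\nu=\int P^{\otimes d}\,dw'(P)$ for a signed measure $w'$ on such empirical laws, with $\|w'\|_1\le\omega:=2(2e/d)^d$.

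Take the prior proportional to $|w-w'|$, let $s$ be the sign of $w-w'$, and let the probe sample from the hidden law. Marginalizing $\int P^{\otimes d}\,d(w-w')=0$ proves $d$-blindness and uniformity of $q$.

For large $d$, any two hypotheses are at total variation distance at least $d^{-2}$. Distinct empirical laws differ by at least $d^{-2}$ on some outcome. Distinct laws $P_S$ differ by at least $\lambda$ on some event. Every atom of a law $P_S$ in the support has mass at most $\sigma$, whereas an empirical law has an atom of mass at least $1/d$. In particular, $w$ and $w'$ have disjoint supports.

*Entropy and resolution.* We have $n\ge N$ and $\ln n=O(Nd)$. The empirical laws have total prior probability at most $\omega$. Hence
$$H(\theta)\le\ln2+\omega\ln n+\ln(d+1)+\ln N\sum_j|w_j|j^4=O(r\log d).$$
Guessing that $S$ is the set of elements not yet seen gives $\mathrm{err}(t)\le\omega+N\sigma^{t/d}$. Equation (6) also gives $\mathrm{err}(t)\le ne^{-t/(2d^4)}$. Use the first bound in (5) for $t\le4d^4\ln n$ and the second afterward. Since $\omega$ decreases faster than every power of $d$, (7) yields
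$$T\le1+d\,\frac{1+\ln(N/\varepsilon)}{\ln(1/\sigma)}+o(1)=(1+1/r+o(1))\,d .$$
∎

### A.3 Arbitrary outcome sets

Put $L=\lceil\log_2n\rceil$. The next lemma combines tests while keeping the result bounded at hypotheses where the tests are inconclusive.

**Lemma 2 (combining tests).** *Fix $\beta\in(0,1/3)$. Let $y_1,\dots,y_N\in V_r$ take values in $[0,1]$, with $N\le n$. There is a $[0,1]$-valued $g\in V_{O_\beta(rL^7)}$ such that $g\ge1-\beta$ wherever all $y_i\le1/3$, and $g\le\beta$ wherever some $y_i\ge2/3$.*

*Proof.* Put $\beta'=\beta/4$ and $M=\lceil4n/\beta'^2\rceil$. Choose a positive integer $R=O_\beta(L)$ with $nM(7/8)^R\le1/4$. Let $F=(L+1)R$ and $\delta=\beta'/(Fn^F)$.

Set $\tau_j=2/3-j/(3L+3)$ for $0\le j\le L+1$. For $j\le L$, define the polynomial
$$\sigma_j(y)=\Pr\big[\mathrm{Bin}(h,y)\ge h(\tau_j+\tau_{j+1})/2\big].$$
By Hoeffding's inequality, a degree $h=O(L^2\ln(1/\delta))=O_\beta(L^5)$ ensures that $\sigma_j\ge1-\delta$ on $[\tau_j,1]$ and $\sigma_j\le\delta$ on $[0,\tau_{j+1}]$.

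For each $0\le j\le L$, draw $R$ independent subsets $S\subseteq[N]$, including each index independently with probability $2^{-j-2}$. For each subset, form $Z=\sum_{i\in S}\sigma_j(y_i)$. Let $Y$ be the product of the $F$ factors $1-Z$. Then $Y\in V_{Fhr}$ and $Fh=O_\beta(L^7)$.

Fix a hypothesis and let $N_j$ count the indices with $y_i\ge\tau_j$. Note that $N_{L+1}<2^{L+1}$. Call the hypothesis *crowded* if $N_j\ge2^j$ for some $j\le L$. This includes every hypothesis with some $y_i\ge2/3$.

*Crowded hypotheses.* Take the largest such $j$, so that $N_{j+1}<2^{j+1}$. With probability at least $\frac14\cdot\frac12$, a subset at level $j$ contains exactly one of the indices counted by $N_{j+1}$, and that index is counted by $N_j$. In this event $|1-Z|\le n\delta$. Every other factor has absolute value at most $n$. Thus $|Y|\le\beta'$ except with probability $(7/8)^R$.

*Other hypotheses.* Each $Z$ has mean $z\le1/2+n\delta\le1$ and variance at most $z$. Hence $\mathbb E(1-Z)^2\le(1-z)^2+z\le1$. Independence gives $\mathbb EY\in[0,1]$ and $\mathbb EY^2\le1$. If all $y_i\le1/3$, the hypothesis is not crowded and each $z\le n\delta$, so $\mathbb EY\ge1-\beta'$.

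Let $\bar Y$ be the average of $M$ independent copies of $Y$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $|\bar Y|\le\beta'$ at every crowded hypothesis and $|\bar Y-\mathbb EY|\le\beta'$ at every other hypothesis. For such a realization, $g=(\bar Y+\beta')/(1+2\beta')$ has the required properties. ∎

**Proof of Theorem 3.** By (9), we may assume $T\le n^2$. Put $\Delta=(1/2-\varepsilon)/4$ and truncate the policy after $T'=\lceil T/\Delta\rceil$ probes. By Markov's inequality, its error is at most $\varepsilon+\Delta$. If $f(\theta)$ is its probability of reporting $1$, then $\mathbb E_\pi[sf]\ge3\Delta$. Averaging over a uniform $a\in[0,1]$ shows that some $a$ satisfies
$$\mathbb E_\pi[s\mathbf 1_{f\ge a}]-\pi(a-\Delta<f<a)\ge2\Delta. \tag{10}$$
Let $\Theta_1=\{f\ge a\}$ and $\Theta_0=\{f\le a-\Delta\}$.

*A probe for each pair.* Fix $\theta\in\Theta_1$ and $\theta'\in\Theta_0$. The laws of their records have total variation distance at least $\Delta$, so their coefficient $\mathrm{BC}$ is at most $1-\Delta^2/2$. By induction on the number of steps, this coefficient is at least the $T'$-th power of the smallest single-probe coefficient. Some probe therefore has laws $P,P'$ under the two hypotheses with
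$$\sum_o\big(\sqrt{P(o)}-\sqrt{P'(o)}\big)^2\ge\eta^2:=\Delta^2/T'.$$

*An event for each pair.* Exchanging the two laws if necessary, assume that outcomes with $P'(o)>P(o)$ contribute at least half of this sum. For $0<u\le1$, let
$$A_u=\{o:P'(o)>0,\ P(o)\le(1-u)^2P'(o)\}.$$
Then $\int_0^12uP'(A_u)\,du\ge\eta^2/2$, and the range $u\le\eta/2$ contributes at most $\eta^2/4$. Some $u$ therefore has $u^2P'(A_u)\ge\zeta^2:=\eta^2/(8\ln(2/\eta))$. For $A=A_u$,
$$\sqrt{P'(A)}-\sqrt{P(A)}\ge\zeta,\qquad 1/\zeta=O_\varepsilon(\sqrt{TL}).$$

*A test for each pair.* At each hypothesis, write the probability of $A$ as $\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. The angles of $\theta$ and $\theta'$ differ by at least $\zeta$, and $\cos\varphi\in V_1$. Choose an even, $2\pi$-periodic, $(1/\zeta)$-Lipschitz function with values in $[0,1]$ that equals $0$ at the angle of $\theta$ and $1$ at the angle of $\theta'$.

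Jackson's theorem states that an even $2\pi$-periodic function with Lipschitz constant $\Lambda$ is uniformly approximated within $O(\Lambda/r)$ by a polynomial of degree $r$ in $\cos\varphi$. Approximate within $1/10$, add $1/10$, and divide by $6/5$. This produces a $[0,1]$-valued $y_{\theta\theta'}\in V_r$, with $r=O_\varepsilon(\sqrt{TL})$, such that $y_{\theta\theta'}(\theta)\le1/3$ and $y_{\theta\theta'}(\theta')\ge2/3$.

*Combining the tests.* For each $\theta\in\Theta_1$, apply Lemma 2 with $\beta=\Delta$ to the family $(y_{\theta\theta'})_{\theta'\in\Theta_0}$. The result $g_\theta$ is at least $1-\Delta$ at $\theta$ and at most $\Delta$ on $\Theta_0$. Apply the lemma again to $(g_\theta)_{\theta\in\Theta_1}$ and subtract the result from $1$. We obtain a $[0,1]$-valued $g\in V_{O_\varepsilon(rL^{14})}$ that is at least $1-\Delta$ on $\Theta_1$ and at most $\Delta$ on $\Theta_0$.

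By (10), $\mathbb E_\pi[sg]\ge\Delta>0$. Condition (1) implies $g\notin V_d$, and therefore $d=O_\varepsilon(\sqrt T\,L^{14.5})$. ∎
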